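# SEQUENTIAL HYPOTHESIS TESTING WHEN THE OFF-LINE SENSOR SCHEDULE IS KNOWN IN ADVANCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An off-line i.i.d. sensor schedule can be drawn before a test begins. If the fusion center may read it in advance, the sequential probability ratio test (SPRT) need not be optimal. We ask how much this knowledge can save. For equal measurement costs, we prove that it is never worth more, in Bayes risk, than replacing the price of a sample by a known random price with a scaled geometric law of the same mean. Two sharp bounds at equal error probabilities follow. As the errors vanish, the worst-case ratio of expected costs is at most 1.302…. For fixed sensors, under standard renewal conditions and for vanishing errors of comparable logarithmic order, the saving is asymptotically at most $1-\gamma=0.4227\ldots$ nats, where $\gamma$ is Euler's constant. In both cases the best constant is found for every vector of selection probabilities. For unequal costs, the worst-case asymptotic saving is determined to within one nat.

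***Index Terms***— Sequential analysis, SPRT, sensor selection, Wald–Wolfowitz theorem, prophet inequality.

## 1. INTRODUCTION

Random polling is a simple way to share the work of a sequential test among sensors with limited batteries. Bai, Gupta and Huang [1] select the sensors independently with preassigned probabilities. They use Wald's identity and the Wald–Wolfowitz theorem [2] to conclude that an SPRT minimizes the expected measurement cost. Both steps require the stopping rule to ignore future selections. Yet an off-line schedule does not depend on the data, so the fusion center can generate all of it beforehand. It can then stop early when poor sensors are coming and continue when a good one is next. How much of the SPRT's optimality survives?

Randomized selection is studied further in [3][4]. The gain from choosing sensors on-line is studied by Li *et al.* [5] and by Naghshvar and Javidi [6]. The optimal expected sample size for i.i.d. data is known up to a vanishing term; see Woodroofe [7] and Li and Tan [8]. These results concern stopping rules that do not anticipate.

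Comparisons with an observer who sees the future are called prophet inequalities [9], and Samuel-Cahn [10] proved one with observation costs. The closest results known to us give the ski-rental ratio $e/(e-1)$. Chawla *et al.* [11] obtain it for time-varying purchase prices, and Ma and Tzamos [12] obtain it for buying information before a decision. Correa *et al.* [13] exhibit the same gap for a partially informed prophet. Such a ratio concerns the sum of sampling cost and terminal loss. It does not compare tests at equal error probabilities, and it permits a saving that grows without bound as the errors vanish.

We prove an inequality that holds for each instance, compares look-ahead with a random sampling price, and contains the ratio $e/(e-1)$ when costs are equal (Theorem 1). For fixed regular sensors and balanced vanishing errors, it shows that the saving stays bounded (Theorem 2). For equal costs it identifies the best such bound, and also the best ratio valid uniformly over all sensors as the errors vanish (Theorem 3). We have not found these questions considered before.

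## 2. MATHEMATICAL FORMULATION

There are $J$ sensors. Under $H_i$, $i\in\{0,1\}$, sensor $j$ produces samples with density $f_i^j$. The two laws of each sensor are mutually absolutely continuous, and they differ for at least one sensor. The schedule $\{S_n\}$ is i.i.d. under both hypotheses, with $P[S_n=j]=p_j>0$. Given the schedule and the hypothesis, the samples $X_n$ are independent. Put

$$Z_n=\log\frac{f_1^{S_n}(X_n)}{f_0^{S_n}(X_n)},\qquad L_n=\sum_{k=1}^n Z_k,\qquad \mathcal F_n=\sigma(\boldsymbol S_1^n,\boldsymbol X_1^n).$$

A sample of sensor $j$ costs $c_j>0$, and $C_n=c_{S_n}$. We choose the unit of cost so that $\sum_jp_jc_j=1$. Thus *equal costs* means $c_j=1$ for all $j$.

A test consists of a sample number $N$, with finite mean under both hypotheses, and a decision $D\in\{0,1\}$. It may use an independent random seed.

- The test is *causal* if $\{N=n,D=i\}$ is determined by $\mathcal F_n$ and the seed.
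- It is a *look-ahead* test if this event may also depend on the whole schedule $\boldsymbol S_1^\infty$.

Both kinds follow the schedule and pay $\mathcal C=\sum_{n\le N}C_n$. Neither sees future samples.

For $\boldsymbol\varepsilon=(\varepsilon_0,\varepsilon_1)$ with positive entries, let $m_i(\boldsymbol\varepsilon)$ be the infimum of $\mathbb E_i\mathcal C$ over causal tests with $P_0[D=1]\le\varepsilon_0$ and $P_1[D=0]\le\varepsilon_1$. Let $m_i^*(\boldsymbol\varepsilon)$ be the infimum over look-ahead tests. Both functions are finite and nonincreasing, and randomization makes them convex.

For a causal test, Wald's identity gives $\mathbb E_i\mathcal C=\mathbb E_iN$. By the Wald–Wolfowitz theorem, if $\boldsymbol\varepsilon$ is the error pair of an SPRT, then that SPRT attains both $m_0(\boldsymbol\varepsilon)$ and $m_1(\boldsymbol\varepsilon)$. We prove all statements about $m_i$ for $i=1$. The other case follows by exchanging the hypotheses.

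Throughout, $\rho=\min_jp_j$, the variable $G$ is geometric with $P[G=k]=\rho(1-\rho)^{k-1}$ for $k\ge1$, and $\xi$ is exponential with mean one. For independent copies $\xi_k$, the variable $\rho(\xi_1+\dots+\xi_G)$ has the law of $\xi$. Conditioning on $G$ gives

$$\mathbb E f(\rho G)\le\mathbb Ef(\xi)\quad\text{for convex }f.\tag{1}$$

For $Y\ge0$ with mean one, write $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]$. In particular, $\operatorname{Ent}(\xi)=\Gamma'(2)=1-\gamma$.

## 3. SEQUENTIAL TESTS WITH A KNOWN SCHEDULE

Fix a prior $(\pi_0,\pi_1)$, possibly degenerate, and losses $\lambda_0,\lambda_1\ge0$. The *risk at price* $a\ge0$ is

$$a\,(\pi_0\mathbb E_0\mathcal C+\pi_1\mathbb E_1\mathcal C)+\lambda_0P_0[D=1]+\lambda_1P_1[D=0].$$

Let $R(a)$ be its infimum over causal tests. Let $R^*$ be its infimum over look-ahead tests at price one. For $y>0$ define

$$g(y)=\min(\lambda_0y,\lambda_1),\qquad w(y)=\pi_0y+\pi_1,$$

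$$\mathcal T_jV(y)=\mathbb E_1[V(ye^{-Z_1})\mid S_1=j],\qquad\mathcal T=\sum_jp_j\mathcal T_j.$$

The first lemma collects standard facts from dynamic programming.

**Lemma 1.** *There are functions $0\le V_a\le g$, concave in $y$ and nondecreasing in $a$, such that*

$$V_a(1)=R(a),\qquad V_a=\min(g,\ aw+\mathcal TV_a),\qquad \mathcal T_jV_a\le V_a.$$

*Proof.* Iterate $V\mapsto\min(g,aw+\mathcal TV)$, starting from $g$. The iterates decrease, are concave in $y$, and are nondecreasing in $a$. Their limit $V_a$ is a fixed point by bounded convergence.

The $k$-th iterate at $y=1$ is the least causal risk with at most $k$ samples. Truncating any test at time $k$ and deciding $H_0$ there adds at most $\lambda_1P_1[N>k]$ to its risk. Hence $V_a(1)=R(a)$. The last claim is Jensen's inequality, since $\mathbb E_1[e^{-Z_1}\mid S_1=j]=1$. □

Look-ahead already helps in the Gaussian model of [1], where $f_0^j=\mathcal N(0,\sigma_j^2)$, $f_1^j=\mathcal N(\theta_j,\sigma_j^2)$ and $\mathrm{SNR}_j=\theta_j^2/\sigma_j^2$.

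**Proposition 1.** *For Gaussian sensors with equal costs and at least two different SNRs, $m_i^*(\boldsymbol\varepsilon)<m_i(\boldsymbol\varepsilon)$ whenever $\varepsilon_0+\varepsilon_1<1$.*

*Proof.* Suppose $m_1^*=m_1$ at $\boldsymbol\varepsilon$. Take $\pi_1=1$, let $-\boldsymbol\lambda$ be a subgradient of $m_1^*$ at $\boldsymbol\varepsilon$, and write $V=V_1$. Then $R(1)\ge R^*\ge m_1+\boldsymbol\lambda^T\boldsymbol\varepsilon$. So causal tests that meet $\boldsymbol\varepsilon$ have risks arbitrarily close to $R(1)$.

Each such test takes a sample with probability at least $1-\varepsilon_0-\varepsilon_1$. Its conditional risk is at least $1+\mathcal TV(1)$ if it does, and at least $g(1)$ otherwise. Therefore

$$R(1)=1+\mathcal TV(1)\le g(1).$$

Since $g(0+)=0$, there is $y^*\in(0,1]$ with $1+\mathcal TV(y^*)=g(y^*)$.

The function $V$ is bounded and nonconstant, so it is not affine. A Gaussian log-likelihood ratio (LLR) of higher SNR is distributed as one of lower SNR plus an independent Gaussian LLR. By the strict Jensen inequality, the numbers $\mathcal T_jV(y^*)$ are not all equal. Hence

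$$\tilde V=\sum_jp_j\min(g,1+\mathcal T_jV)$$

satisfies $\tilde V\le V$, with strict inequality near $y^*$.

Now take one sample, read $S_2$ before deciding whether to take another, and then continue with a nearly optimal causal rule. This gives $R^*\le1+\mathcal T\tilde V(1)<R(1)$. But $R(1)\le m_1+\boldsymbol\lambda^T\boldsymbol\varepsilon\le R^*$, a contradiction. □

To bound the gain, we use a random price $A\ge0$, identified with its quantile function $A(u)$, $0<u<1$. Consider bounded nondecreasing functions $v,\phi_1,\dots,\phi_J$ on $[0,\infty)$ such that

$$\phi_j\le v,\qquad v(a)-\sum_jp_j\phi_j(a)\le a.\tag{2}$$

Call $A$ *admissible* if, for all such functions and all $z_j\in[0,1]$, with $z=\sum_jp_jz_j$,

$$\sum_jp_j\Big[c_jz_j+\int_0^{z_j}\phi_j(A(u))\,du\Big]\ge\int_0^zv(A(u))\,du.\tag{3}$$

By continuity it suffices to check $0<z<1$.

**Lemma 2.** *For equal costs, $A=\rho G$ is admissible.*

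*Proof.* Put $\ell=v(A(z))$. The right side of (3) equals $\ell z-\mathbb E(\ell-v(A))^+$. The left side is at least $\ell z-\sum_jp_j\mathbb E(\ell-1-\phi_j(A))^+$. With

$$v_i=v(\rho i),\qquad U_i=\sum_jp_j\big(\ell-1-\phi_j(\rho i)\big)^+,$$

it therefore suffices to show $\mathbb EU_G\le\mathbb E(\ell-v_G)^+$.

Let $k$ be the first index with $v_k>\ell-1$. Since $\ell$ is one of the $v_i$, this index exists, and $\theta=v_k-\ell+1$ lies in $(0,1]$. For $i<k$ we have $\phi_j(\rho i)\le v_i\le\ell-1$, so (2) gives

$$U_i\le(\ell-v_i)+\rho i-1.$$

For $i\ge k$, use the gaps $r_j=v_k-\phi_j(\rho k)\ge0$, which satisfy $\sum_jp_jr_j\le\rho k$. By monotonicity,

$$U_i\le\sum_jp_j(r_j-\theta)^+\le\rho k-\rho\theta=\rho(k-1)+\rho(\ell-v_k).$$

The second inequality holds because the set $\{j:r_j>\theta\}$ is either empty or has probability at least $\rho$.

Average over $G$ and use $\rho P[G\ge k]=P[G=k]$. This gives

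$$\mathbb EU_G\le\mathbb E(\ell-v_G)^++\rho\,\mathbb E\min(G,k-1)-P[G\le k-1].$$

The last two terms cancel, since $\rho\,\mathbb E\min(G,k-1)=1-(1-\rho)^{k-1}$. □

**Lemma 3.** *For arbitrary costs, let $Q$ be the quantile function of $C_1$. Then*

$$A_c(z)=\int_0^z\frac{Q(u)}{1-u}\,du$$

*is admissible and has mean one.*

*Proof.* By Fubini's theorem, $\mathbb EA_c=\int_0^1Q=1$ and

$$\int_0^zA_c(u)\,du+(1-z)A_c(z)=\int_0^zQ(u)\,du\le\sum_jp_jc_jz_j.\tag{4}$$

The inequality holds because mass $z$ costs least when it is placed on the cheapest sensors. Monotonicity gives

$$\int_0^{z_j}\phi_j(A_c(u))\,du\ge\int_0^z\phi_j(A_c(u))\,du+(z_j-z)\phi_j(A_c(z)).$$

Average with weights $p_j$. By (2), the first term contributes at least $\int_0^z[v(A_c(u))-A_c(u)]\,du$. Since $\sum_jp_j(z_j-z)=0$, the second contributes

$$-\sum_jp_j(z_j-z)\,(v-\phi_j)(A_c(z))\ge-(1-z)A_c(z).$$

Together with (4), this proves (3). □

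With Lemmas 1, 2 and 3 we can prove the central inequality. The proof tracks the conditional probability that the test is still running, known as the Azéma supermartingale of $N$.

**Theorem 1.** *For all sensors, priors and losses, $R^*\ge\mathbb E\,R(A_c)$. For equal costs,*

$$R^*\ge\mathbb E\,R(\rho G).\tag{5}$$

*Proof.* Let $A$ be admissible and fix a look-ahead test. The density of $P_0$ with respect to $P_1$ on $\mathcal F_n$ is $y_n=e^{-L_n}$. This remains true when the whole schedule and the seed are added to $\mathcal F_n$. The risk is therefore at least

$$\mathbb E_1\Big[\sum_{n\ge0}\mathbf 1_{\{N>n\}}C_{n+1}w(y_n)+g(y_N)\Big].\tag{6}$$

Put $\zeta_n=P_1[N>n\mid\mathcal F_n]$ and $\zeta_n'=P_1[N>n\mid\mathcal F_{n+1}]$. The event $\{N>n\}$ does not involve $X_{n+1}$, and the seed and $\boldsymbol S_{n+2}^\infty$ are independent of $\mathcal F_{n+1}$. So $\zeta_n'$ depends only on $\mathcal F_n$ and $S_{n+1}$. Its values $z_j$ on $\{S_{n+1}=j\}$ satisfy $\sum_jp_jz_j=\zeta_n$.

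Define

$$W(y,z)=\int_0^zV_{A(u)}(y)\,du.$$

By Lemma 1, the functions $v(a)=V_a(y_n)/w(y_n)$ and $\phi_j(a)=\mathcal T_jV_a(y_n)/w(y_n)$ satisfy (2). Thus (3) yields

$$W(y_n,\zeta_n)\le\mathbb E_1\big[\zeta_n'C_{n+1}w(y_n)+W(y_{n+1},\zeta_n')\mid\mathcal F_n\big].$$

Since $V_a\le g$,

$$W(y_{n+1},\zeta_n')\le W(y_{n+1},\zeta_{n+1})+g(y_{n+1})P_1[N=n+1\mid\mathcal F_{n+1}].$$

Likewise, $W(1,1)\le W(1,\zeta_0)+g(1)P_1[N=0]$.

Take expectations and sum over $n$. The remainder $\mathbb E_1W(y_n,\zeta_n)$ is at most $\lambda_1P_1[N>n]$, which tends to zero. Hence (6) is at least $W(1,1)=\mathbb ER(A)$. □

Equality holds in (5) in the limiting case where a rarest sensor reveals the hypothesis and the others are useless. Both sides are then $\mathbb E\min(g(1),G)$.

Since $R(a)\ge\min(a,1)R(1)$, inequalities (1) and (5) give $R^*\ge(1-1/e)R(1)$ for equal costs. This is the constant of [11][12]. The results below use the behavior of $R(a)$ at all prices.

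## 4. THE CASE OF SMALL ERROR PROBABILITIES

### 4.1. The Saving for Fixed Sensors

Call the sensors *regular* if $Z_1$ is non-arithmetic and has a finite second moment under both hypotheses. Say that $\boldsymbol\varepsilon\to0$ is *balanced* if $\log\varepsilon_0/\log\varepsilon_1$ stays bounded away from $0$ and $\infty$. All limits in $\boldsymbol\varepsilon$ in this subsection are balanced.

Put $d_i=|\mathbb E_iZ_1|$. One unit of cost buys $d_i$ nats under $H_i$, so the saving in nats is

$$\Delta_i(\boldsymbol\varepsilon)=d_i\,[m_i(\boldsymbol\varepsilon)-m_i^*(\boldsymbol\varepsilon)].$$

We use the following known expansion for regular sensors; see [7, Chs. 2–3] and [8, Thms. 5, 9, 10]. Consider an SPRT with thresholds $-b_0$ and $b_1$, where $b_0,b_1\to\infty$ at comparable rates. Then $\log P_0[D=1]+b_1$ and $d_1\mathbb E_1N-b_1$ converge, and the sum of their limits is

$$K=\frac{\mathbb E_1Z_1^2}{2d_1}-\log d_1-\sum_{k\ge1}\frac{P_0[L_k>0]+P_1[L_k\le0]+\mathbb E_1L_k^-}{k}.\tag{7}$$

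The symmetric statement holds under $H_0$. Choose thresholds that make both errors slightly smaller, or both slightly larger, than $\boldsymbol\varepsilon$. The Wald–Wolfowitz theorem then gives

$$d_1m_1(\boldsymbol\varepsilon)=\log(1/\varepsilon_0)+K+o(1).\tag{8}$$

This holds along every balanced sequence. It is therefore uniform when $\log\varepsilon_0/\log\varepsilon_1$ ranges over a compact subset of $(0,\infty)$.

**Lemma 4.** *For regular sensors, $\limsup\Delta_i\le\operatorname{Ent}(A_c)$. For equal costs, $\limsup\Delta_i\le\operatorname{Ent}(\rho G)$.*

*Proof.* Let $A$ be $A_c$ or $\rho G$, respectively. It has mean one and an exponentially bounded tail. Put $x=\log(1/\varepsilon_0)$ and choose

$$\pi_1=1,\qquad\lambda_0=\frac1{d_1\varepsilon_0},\qquad\lambda_1=\varepsilon_1^{-1/2}.$$

For $0<a\le x$, (8) shows that $R(a)=O(x^2)$. So in computing $R(a)$ we need only consider tests whose errors satisfy $e_0=O(x^2\varepsilon_0)$ and $e_1=O(x^2\sqrt{\varepsilon_1})$. By balance, eventually $e_1\le\varepsilon_1^{1/3}$.

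Put $s=e_0/\varepsilon_0+\varepsilon_0$. Then (8) applies uniformly to the pairs $(s\varepsilon_0,\varepsilon_1^{1/3})$. Hence $d_1$ times the risk of such a test is at least

$$a\,(x-\log s+K-o(1))+s-\varepsilon_0.$$

This is smallest at $s=a$. Uniformly in $0<a\le x$, we obtain

$$d_1R(a)\ge a\,(x+K+1-\log a-o(1))-\varepsilon_0.$$

Apply Theorem 1 and discard the event $\{A>x\}$. By the tail bound,

$$d_1m_1^*+1+d_1\sqrt{\varepsilon_1}\ \ge\ d_1R^*\ \ge\ x+K+1-\operatorname{Ent}(A)-o(1).$$

Comparison with (8) completes the proof. □

**Lemma 5.** *With $c_{\max}=\max_jc_j$,*

$$\operatorname{Ent}(A_c)\le\min\{\operatorname{Ent}(C_1)+1,\ \log c_{\max}+1-\gamma\}.$$

*Proof.* Put $q(t)=Q(1-e^{-t})$, so that $A_c$ has the law of $\int_0^\xi q$. Let $\tau$ have density $q(t)e^{-t}$ and be independent of $\xi$. Then $\tau+\xi$ has density $e^{-t}\int_0^tq$. In terms of differential entropy $h$,

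$$\operatorname{Ent}(C_1)=\mathbb E\tau-h(\tau),\qquad\operatorname{Ent}(A_c)=\mathbb E\tau+1-h(\tau+\xi).$$

The first bound follows from $h(\tau+\xi)\ge h(\tau)$.

The variable $\tilde A=c_{\max}(\xi-\log c_{\max})^+$ also has mean one. As a function of $\xi$, the difference $\int_0^\xi q-\tilde A$ is nonnegative up to $\log c_{\max}$ and nonincreasing afterwards. This single crossing shows that $\tilde A$ dominates $A_c$ in convex order. Finally, $\operatorname{Ent}(\tilde A)=\log c_{\max}+1-\gamma$. □

For the lower bounds, fix a nonempty set $I$ of sensors. Cut the schedule into blocks, each ending at the next use of a sensor in $I$. A block has mean length and mean cost $\mu=1/\sum_{j\in I}p_j$. Let $Y_I$ be its cost divided by $\mu$.

**Lemma 6.** *For every $\eta>0$ there are Gaussian sensors with positive SNRs for which $\liminf\Delta_i\ge\operatorname{Ent}(Y_I)-\eta$.*

*Proof.* Give the sensors in $I$ the SNR $s$, and the others the SNR $t$. Let $\mu Y_k$ be the cost of block $k$. Let $\Lambda_k$ be the LLR after $k$ blocks. Under $H_1$ it is a random walk with drift $d'=\mu d_1$.

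After block $k\ge0$, stop and decide $H_1$ if $\Lambda_k+\log Y_{k+1}\ge b_1$. Failing that, stop and decide $H_0$ if $-\Lambda_k+\log Y_{k+1}\ge b_0$. Otherwise take the next block. This is a look-ahead test, and $Y_{k+1}$ is independent of $\Lambda_k$.

The increments of $\Lambda_k$ have a density and moments of all orders. Renewal theory on the line [14, Ch. XI][15] gives, as $x\to\infty$,

$$U(x):=\sum_{k\ge0}P_1[\Lambda_k<x]=\frac x{d'}+\frac{\mathbb E_1\Lambda_1^2}{2d'^2}+o(1),$$

$$F(x):=\sum_{k\ge0}P_0[\Lambda_k\ge x]=\sum_{k\ge0}\mathbb E_1[e^{-\Lambda_k};\Lambda_k\ge x]\sim\frac{e^{-x}}{d'}.$$

Moreover, $U(x)-x^+/d'$ and $e^xF(x)$ are bounded on $\mathbb R$. Dominated convergence yields

$$P_0[D=1]\le\mathbb EF(b_1-\log Y_I)\sim e^{-b_1}/d',$$

$$d_1\mathbb E_1\mathcal C\le d'\,\mathbb E[Y_IU(b_1-\log Y_I)]=b_1-\operatorname{Ent}(Y_I)+\frac{\mathbb E_1\Lambda_1^2}{2d'}+o(1).$$

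The symmetric bounds hold for $b_0$. Choose $b_1=\log(1/(d'\varepsilon_0))+o(1)$, and $b_0$ likewise, so that the error constraints hold. By (8),

$$\liminf\Delta_1\ge\operatorname{Ent}(Y_I)+K-B,\qquad B=\frac{\mathbb E_1\Lambda_1^2}{2d'}-\log d'.$$

It remains to control $K-B$. Put $\chi=\mathbb E_1e^{-Z_1/2}$. The $k$-th numerator in (7) is at most $2\chi^k$, by the Bhattacharyya bound and the inequality $L^-\le e^{-L/2}$.

For fixed $s$ we have $\chi\le1-\rho+\rho e^{-s/8}<1$ for all $t\ge0$. Each numerator is continuous in $t\ge0$, since its two probabilities sum to one minus the total variation distance between $P_0$ and $P_1$ on $\mathcal F_k$. Thus $K-B$ is continuous at $t=0$.

At $t=0$, the SPRT on samples and the SPRT on blocks coincide. So $K$ also equals (7) computed for the walk $\Lambda_k$, whose Bhattacharyya coefficient is $e^{-s/8}$. Hence $K-B\ge2\log(1-e^{-s/8})$ at $t=0$. Take $s$ large and then $t>0$ small. □

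**Theorem 2.** *Let the sensors be regular and let $\boldsymbol\varepsilon\to0$ be balanced.*

1. *For equal costs,*
$$\limsup\Delta_i\le\operatorname{Ent}(\rho G)\le1-\gamma.$$
*For every $\boldsymbol p$, the constant $\operatorname{Ent}(\rho G)$ is best possible, even for Gaussian sensors. It tends to $1-\gamma$ as $\rho\to0$.*
2. *For arbitrary costs and every $\boldsymbol p$, the supremum of $\limsup\Delta_i$ over regular sensors lies between $\sum_jp_jc_j\log c_j$ and $1+\sum_jp_jc_j\log c_j$. It is also at most $\log c_{\max}+1-\gamma$.*

*Proof.* The upper bounds follow from Lemmas 4 and 5 and from (1). For the lower bound in part 1, apply Lemma 6 with $I$ consisting of one rarest sensor, so that $Y_I$ has the law of $\rho G$. For part 2, let $I$ contain all sensors, so that $Y_I=C_1$. Finally, $\rho G\to\xi$ in law as $\rho\to0$, with second moments at most $2$. Hence $\operatorname{Ent}(\rho G)\to1-\gamma$. □

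By (8), part 1 has a simple meaning. With equal costs, look-ahead asymptotically saves no more than the SPRT would save if its permitted error probabilities were multiplied by $e^{1-\gamma}=1.526\ldots$.

### 4.2. A Bound That Holds Uniformly over Sensors

The convergence in Theorem 2 depends on the sensors, and it may be slow when a few samples decide the test. We now drop regularity and balance, and assume equal costs. Let $\kappa_\rho\ge1$ be the unique solution of

$$\kappa+\mathbb E\min(1,\kappa\rho G)=2.\tag{9}$$

Replacing $\rho G$ by $\xi$ gives the equation $\kappa(2-e^{-1/\kappa})=2$, with solution $\kappa_0=1.302\ldots$. By (1), $\kappa_\rho\le\kappa_0<4/3$. Also $\kappa_\rho\to\kappa_0$ as $\rho\to0$. In the next two lemmas we write $\kappa=\kappa_\rho$ and $A=\rho G$.

**Lemma 7.** *If $\delta=\max(\varepsilon_0,\varepsilon_1)\le1/8$ and $\eta=\sqrt\delta\log(1/\delta)$, then $\kappa\,m_i^*\ge(1-7\eta)\,m_i$.*

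*Proof.* Let $-\boldsymbol\lambda$ be a subgradient of $m_1$ at $\boldsymbol\varepsilon$, and put $r=m_1+\boldsymbol\lambda^T\boldsymbol\varepsilon$. Every causal test with $\mathbb E_1N=n$ and errors $\boldsymbol e=(e_0,e_1)$ satisfies

$$n+\boldsymbol\lambda^T\boldsymbol e\ge r.\tag{10}$$

Run such a test twice in succession, and a third time if the two decisions differ. The majority decision has errors at most $3e_i^2$. Its mean sample number under $H_1$ is at most $2(1+e_1)n$. With $t=\max_ie_i/\varepsilon_i$, applying (10) to this new test gives

$$r\le2(1+t\delta)\,n+3t^2\delta\,\boldsymbol\lambda^T\boldsymbol\varepsilon.\tag{11}$$

This has two consequences. First, take tests with $t\le1$ and $n\to m_1$. Then $(1-3\delta)\boldsymbol\lambda^T\boldsymbol\varepsilon\le(1+2\delta)m_1$, so $r\le3m_1$.

Second, every causal test satisfies

$$n\ge\tfrac r2\,(1-2t\sqrt\delta).\tag{12}$$

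This is trivial if $t\sqrt\delta\ge1/2$. Otherwise (11) and $\boldsymbol\lambda^T\boldsymbol\varepsilon\le r$ give $2n\ge r(1-3t^2\delta-t\delta)$, which implies (12).

Now let $R$ denote the causal risk with $\pi_1=1$ and the enlarged losses $\lambda_i'=\lambda_i+\eta r/\varepsilon_i$. Put $\psi(a)=(a+\min(a,1))/2$. By (10) and (12),

$$\begin{aligned}an+\boldsymbol\lambda'^T\boldsymbol e&\ge\min(a,1)\,r+(a-1)^+n+\eta rt\\&\ge r\psi(a)+rt\big(\eta-(a-1)^+\sqrt\delta\big).\end{aligned}$$

Thus $R(a)\ge r\psi(a)$ for $a\le a_0=1+\log(1/\delta)$. Since $R$ is nondecreasing, for all $a\ge0$ we have

$$R(a)\ge r\big[\psi(a)-\tfrac12(a-a_0)^+\big].$$

Equation (9) says that $\mathbb E\psi(\kappa A)=1$. By (1),

$$\mathbb E(\kappa A-a_0)^+\le\kappa e^{-a_0/\kappa}\le\tfrac43(\delta/e)^{3/4}\le\tfrac23\eta.$$

Apply Theorem 1 with losses $\boldsymbol\lambda'/\kappa$ and multiply by $\kappa$. This gives

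$$\kappa m_1^*+\boldsymbol\lambda^T\boldsymbol\varepsilon+2\eta r\ge\mathbb ER(\kappa A)\ge r-\tfrac13\eta r.$$

Hence $\kappa m_1^*\ge m_1-\frac73\eta r\ge(1-7\eta)m_1$. □

**Lemma 8.** *For every $\boldsymbol p$ there is a family of binary symmetric sensor networks, with error levels $\varepsilon_0=\varepsilon_1\to0$, along which $\liminf m_i/m_i^*\ge\kappa$.*

*Proof.* Let one rarest sensor, called strong, report the hypothesis with error probability $q\to0$. Let every other sensor be binary symmetric with LLR $\pm q$. Put $x=P[\kappa A\ge1]>0$.

The look-ahead test waits for the first strong report. It then reads from the schedule the number $G$ of steps until the next one. If $\kappa\rho G\ge1$, it stops and follows the first report. Otherwise it continues until two strong reports agree.

Both error probabilities equal $xq+O(q^2)$, and we take this value as $\varepsilon_0=\varepsilon_1$. By (9),

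$$\rho\,\mathbb E_1N=1+\mathbb E[A;\kappa A<1]+O(q)=\frac{2-x}\kappa+O(q).$$

It suffices to show $\rho m_1\ge2-x-o(1)$. Consider a causal test that meets these error levels. We may assume $\rho\mathbb E_1N\le2$. Let $N'$ count its strong reports. On $\{N\le q^{-1/2},\,N'\le k\}$ we have $e^{L_N}\le e^{\sqrt q}q^{-k}$. A change of measure and Markov's inequality give

$$P_1[N'\le k]\le e^{\sqrt q}q^{-k}\varepsilon_0+\varepsilon_1+2\sqrt q/\rho.$$

The right side is $o(1)$ for $k=0$ and $x+o(1)$ for $k=1$. By Wald's identity, $\rho\mathbb E_1N=\mathbb E_1N'\ge2-x-o(1)$. □

Lemmas 7 and 8 together give a form of the Wald–Wolfowitz theorem that survives look-ahead.

**Theorem 3.** *Let the costs be equal and let $\delta=\max(\varepsilon_0,\varepsilon_1)\le1/8$. For all sensors and $i=0,1$,*

$$m_i^*(\boldsymbol\varepsilon)\ge\frac{1-7\sqrt\delta\log(1/\delta)}{\kappa_\rho}\,m_i(\boldsymbol\varepsilon).$$

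*For every $\boldsymbol p$, the supremum of $m_i/m_i^*$ over all sensors and all $\varepsilon_0,\varepsilon_1\le\delta$ tends to $\kappa_\rho$ as $\delta\to0$. If $J$ and $\boldsymbol p$ also vary, the limit is $\kappa_0=1.302\ldots$.*

## 5. NUMERICAL RESULTS

Table 1 evaluates the sharp constants for equal costs. The first two cases correspond to uniform selection among two and three sensors. The correction $7\sqrt\delta\log(1/\delta)$ in Theorem 3 is below $0.005$ at $\delta=10^{-9}$.

**Table 1**. Worst-case value of look-ahead as the errors vanish

| | $\rho=1/2$ | $\rho=1/3$ | $\rho\to0$ |
|---|---|---|---|
| Saving in nats, $\operatorname{Ent}(\rho G)$ | 0.200 | 0.271 | 0.423 |
| Equivalent error factor | 1.22 | 1.31 | 1.53 |
| Uniform cost ratio, $\kappa_\rho$ | $6/5$ | $21/17$ | 1.302 |

In the optimized Gaussian network of [1, Table 1], the largest cost is about $1.046$ times the mean cost, and one nat costs about $2.47$ in the units of that paper. Theorem 2 limits the asymptotic saving to about $0.467$ nats, or $1.15$ cost units. This is roughly 2% of the simulated cost $58.45$ reported there. The figure is a limiting bound, not a guarantee at the error levels of that simulation.

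## 6. CONCLUDING REMARKS

The exact optimality of the SPRT under off-line selection depends on not reading the schedule ahead. Theorem 1 bounds the value of reading it by a mixture of ordinary causal problems. For equal costs and vanishing errors, this gives the sharp worst-case cost ratio and, for regular sensors and balanced errors, the sharp additive saving. Both depend on $\boldsymbol p$ only through its smallest entry.

Three questions remain. For unequal costs, we have located the worst-case saving only to within one nat. Our upper bounds cover tests that see a finite window of the schedule, but we have not found the best constants for a given window. Finally, all comparisons hold $\boldsymbol p$ fixed, and look-ahead may also change which vectors $\boldsymbol p$ meet given usage constraints.
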